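\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage[parfill]{parskip}
\usepackage[ruled,linesnumbered]{algorithm2e}
\usepackage[hidelinks]{hyperref}
\SetKwInput{Input}{Input}
\SetKwInput{Output}{Output}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{corollary}[definition]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\ma}{\mathbf{A}}
\newcommand{\mb}{\mathbf{B}}
\newcommand{\mg}{\mathbf{G}}
\newcommand{\mh}{\mathbf{H}}
\newcommand{\mi}{\mathbf{I}}
\newcommand{\mpr}{\mathbf{P}}
\newcommand{\ms}{\mathbf{S}}
\newcommand{\muu}{\mathbf{U}}
\newcommand{\mw}{\mathbf{W}}
\newcommand{\mS}{\mathbf{\Sigma}}
\newcommand{\mPi}{\mathbf{\Pi}}
\newcommand{\mGa}{\mathbf{\Gamma}}
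\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\sigmapw}{\sigma(\mw^{\frac12-\frac1p}\ma)}

\title{On the cost of one-sided Lewis weights}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how good a one-sided approximation of the $\ell_p$-Lewis weights of an $n\times d$ matrix can be after $T$ approximate leverage score computations. For every $p\in(2,\infty]$ and every $T$, the least total weight that can be guaranteed is $d\,(n/d)^{\beta_T}$, where $1/\beta_T=\sum_{j=0}^T(1-2/p)^{-j}$. This holds up to a factor polynomial in $T$ and $\log(n/d)$, once $d$ exceeds that factor. The upper bound is a new post-processing of the iteration of Lee (PhD thesis, '16). The lower bound applies to all randomized algorithms, with arbitrary row rescalings. For fixed $p$ and fixed accuracy we deduce that $(1+o(1))\ln\ln(n/d)/\ln\frac{p}{p-2}$ computations are necessary and sufficient. For $p\ge4$, earlier bounds were logarithmic. For the John ellipsoid ($p=\infty$), we deduce that the known $O(\log(n/d))$ bound is optimal up to a $\log\log(n/d)$ factor.
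\end{abstract}

\section{Introduction}

Let $\ma\in\R^{n\times d}$ have full column rank and nonzero rows $a_1^\top,\dots,a_n^\top$. Its \emph{leverage scores} $\sigma_i(\ma)=a_i^\top(\ma^\top\ma)^{-1}a_i$ lie in $(0,1]$ and add up to $d$. Their analogue for the $\ell_p$-norm, the vector $w_p(\ma)$ of \emph{Lewis weights} \cite{Lew78,CP15}, is the positive solution of
\[
w=\sigmapw,\qquad \mw=\mathrm{Diag}(w).
\]
Algorithms for Lewis weights are commonly measured by the number of times they compute, or approximate, the leverage scores of a row rescaling of $\ma$.

Apers, Gribling and Sidford \cite{AGS24} distinguish three ways of approximating $w_p(\ma)$. The weakest is a \emph{one-sided $\eps$-approximation},
\begin{equation}\label{eq:one-sided}
\sigmapw\le(1+\eps)w\qquad\text{and}\qquad\|w\|_1\le(1+\eps)d .
\end{equation}
They show that one application of the map $\mathcal T_p(w)=w^{1-p/2}\sigmapw^{p/2}$ converts a sufficiently accurate one-sided approximation into the stronger kinds. One-sided approximations are also used directly in $\ell_p$-embeddings and regression, where a total weight $\|w\|_1$ larger than $d$ only makes the sample or the running time larger \cite{JLS22,WY23}. For $p=\infty$, condition \eqref{eq:one-sided} describes an approximate John ellipsoid \cite{CCLY19}.

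The one-sided approximation in \cite{AGS24} comes from Lee \cite{Lee16}, who iterates $w\mapsto\sigmapw$ for $O(\log(n/d)/\eps)$ steps and averages the iterates; see also \cite{CCLY19,JLS22}. For fixed $p<4$, the contraction of Cohen and Peng \cite{CP15} reaches constant accuracy in $O(\log\log n)$ steps. For $p\ge4$, the bound $O(p^3\log(np/\eps))$ of \cite{FLPS22} for entrywise estimates of $w_p(\ma)$ was improved to $O(p^2\log(n/\eps))$ by Gribling, Sidford and Zhang \cite{GSZ26}, and to $O(p\log(pn/\eps))$ by Padmanabhan \cite{Pad26}. Thus for $p\ge4$ all of these bounds are logarithmic in the size of the matrix, even for the weakest notion at constant accuracy. We are not aware of a published lower bound for general algorithms. For the John ellipsoid, Li et al.\ \cite{LYJ26} prove a lower bound for the averaging rule and leave oracle lower bounds open.

This note asks what a given budget buys: \emph{after $T$ approximate leverage score computations, how small can the total weight of a vector satisfying $\sigmapw\le w$ be?} Every $w>0$ has a smallest multiple that satisfies this inequality. We write the total weight of that multiple as $\kappa(w)\,d$, so that $\kappa(w)\ge1$, with equality for the Lewis weights. Put
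\[
\theta=1-\frac2p,\qquad \beta_T=\frac1{1+\theta^{-1}+\dots+\theta^{-T}} .
\]
For example, $\beta_T=1/(2^{T+1}-1)$ for $p=4$, and $\beta_T=1/(T+1)$ for $p=\infty$.

\begin{theorem}[Computations versus total weight]\label{thm:tradeoff}
Let $p\in(2,\infty]$, $n\ge2d$ and $T\ge0$.
\begin{enumerate}
\item[(a)] A deterministic algorithm finds $w$ with $\kappa(w)\le6\,(n/d)^{\beta_T}$ using $T$ many $\frac12$-approximate leverage score computations.
\item[(b)] Let $k\ge1$, $0<\delta<1$ and $M=\big((T+2)\,k\ln(en/d)/\delta\big)^{c}$, where $c$ is a sufficiently large absolute constant, and suppose that $d\ge M$. For every randomized algorithm that makes $T$ rounds of $k$ many $\delta$-approximate leverage score computations, there are an $n\times d$ matrix and valid answers on which, with probability at least $2/3$, its output has $\kappa(w)\ge(n/d)^{\beta_T}/M$.
\end{enumerate}
\end{theorem}

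The algorithm in (a) also attains \eqref{eq:one-sided}, with a precision that does not depend on $n$ or $d$.

\begin{theorem}[Doubly logarithmic one-sided approximation]\label{thm:eps}
Let $2<p<\infty$, $n\ge2d$ and $0<\eps<1$. A one-sided $\eps$-approximation can be computed using
\[
T=1+\left\lceil\frac{\ln\big(72\ln(n/d)/\eps^2\big)}{\ln\frac p{p-2}}\right\rceil=O\Big(p\log\frac{2\ln(n/d)}{\eps}\Big)
\]
many $\frac{\eps}{8p}$-approximate leverage score computations.
\end{theorem}

For fixed $p$, the two theorems agree even in the leading constant.

\begin{corollary}\label{cor:sharp}
Fix $2<p<\infty$, $0<\eps<1$ and $0<\delta\le\eps/(8p)$. Let $n/d\to\infty$ with $d\ge(\ln(n/d))^{3c}$. The number of $\delta$-approximate leverage score computations needed to find a one-sided $\eps$-approximation with probability $1/2$ is
\[
(1+o(1))\,\frac{\ln\ln(n/d)}{\ln\frac p{p-2}} .
\]
For $p=\infty$ and any fixed $\eps,\delta\in(0,1)$, it is $\Omega(\log(n/d)/\log\log(n/d))$.
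\end{corollary}

The lower bounds carry over to two-sided approximations and to entrywise estimates with error at most $1/2$, since these have $\kappa(w)\le3$. They concern algorithms that access $\ma$ only through approximate leverage scores, and they say nothing about exact ones.

Our algorithm keeps Lee's iterates and changes only the output. It takes a geometrically weighted average, and then the entrywise maximum of that average and the last iterate. The weights are chosen so that Lee's telescoping argument bounds $\mathcal T_p$ of the average by the last iterate. For the total weight in Theorem~\ref{thm:eps} we use the contraction in relative entropy from \cite{Pad26}, which reports that Li Chen found it independently. That contraction already implies that the iterates are accurate \emph{on average over the rows} after $O(p\log\log(n/d))$ steps. The post-processing gives a guarantee for every row at no further cost.

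The lower bound uses a matrix with $T+2$ levels of rows, of which an algorithm can separate only one per round. Hiding one random layer per round is a familiar strategy in parallel optimization \cite{Nem94,BS18}. Our adversary answers with a Gaussian sketch as in \cite{SS08}, and we check its answers by a leave-one-out argument modelled on \cite{CLM15}.

\section{Preliminaries}

Matrices are written in boldface, and $\mw$, $\muu$ are the diagonal matrices of the vectors $w$, $u$. Inequalities, powers and maxima of vectors are entrywise, $\preceq$ is the Loewner order, and $\|\cdot\|$ is the Euclidean or spectral norm. For $w\in\R^n_{>0}$ we set
\[
\tau_i(w)=a_i^\top(\ma^\top\mw^\theta\ma)^{-1}a_i,\qquad
\rho(w)=\max_i\frac{\sigma_i(\mw^{\theta/2}\ma)}{w_i}=\max_i w_i^{\theta-1}\tau_i(w).
\]
Then $\kappa(w)=\rho(w)\|w\|_1/d$, which is invariant under scaling $w$. For finite $p$ we have $\mathcal T_p(w)=\tau(w)^{p/2}$.

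\begin{definition}[Query model]
A \emph{$\delta$-approximate leverage score computation}, or \emph{query}, takes $u\in\R^n_{>0}$ and returns a vector $\tilde\sigma$ with $(1-\delta)\sigma(\muu^{1/2}\ma)\le\tilde\sigma\le(1+\delta)\sigma(\muu^{1/2}\ma)$. Any such vector is a \emph{valid} answer. An algorithm knows $n,d,p,\delta$, chooses the queries of each round from its random coins and the answers of earlier rounds, and outputs $w\in\R^n_{>0}$. Its running time and the range of its queries are unrestricted.
\end{definition}

We use the following tail bounds, which follow from \cite[Lemma~1]{LM00}:
\begin{equation}\label{eq:chi}
\Pr[\chi^2_f>5L]\le e^{-L}\quad(f\le L),\qquad
\Pr\big[|\chi^2_\ell/\ell-1|>\eta\big]\le2e^{-\ell\eta^2/8}\quad(0<\eta<1).
\end{equation}
We also need two elementary lemmas. The first, used for the algorithm, is a form of the convexity behind \cite{Lee16,CCLY19}. The second is used for the lower bound.

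\begin{lemma}\label{lem:convex}
Let $w^{(0)},\dots,w^{(T)}\in\R^n_{>0}$, let $\lambda$ be a probability vector, and let $v\ge\sum_t\lambda_tw^{(t)}$. Then $\ln\tau_i(v)\le\sum_t\lambda_t\ln\tau_i(w^{(t)})$ for all $i$.
\end{lemma}
\begin{proof}
We have $1/\tau_i(v)=\min\{\sum_jv_j^\theta(a_j^\top x)^2:a_i^\top x=1\}$, and $v^\theta\ge\sum_t\lambda_t(w^{(t)})^\theta$ by concavity. Hence $1/\tau_i(v)\ge\sum_t\lambda_t/\tau_i(w^{(t)})$. Now apply the inequality of arithmetic and geometric means.
\end{proof}

\begin{lemma}\label{lem:gauss}
Let $\varphi(z)=z/(1+z)$, and let $Z=\|b\|^2$ for a Gaussian vector $b$ with arbitrary mean and covariance. Then $\frac13\varphi(\E Z)\le\E\varphi(Z)\le\varphi(\E Z)$.
\end{lemma}
\begin{proof}
The upper bound is Jensen's inequality. Each coordinate satisfies $\E b_j^4\le3(\E b_j^2)^2$, so $\E Z^2\le3(\E Z)^2$ by Minkowski's inequality. By Cauchy--Schwarz,
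\[
(\E Z)^2\le\E\varphi(Z)\cdot\E[Z(1+Z)]\le3\,\E\varphi(Z)\cdot\E Z\,(1+\E Z).\qedhere
\]
\end{proof}

\section{Main result}\label{sec:main}

In this section we prove Theorem~\ref{thm:tradeoff}(b). We build a random matrix with polylogarithmically many columns, and take a direct sum of copies at the end. The levels of the matrix have rapidly decreasing sizes, and each lies close to its own random subspace. The rows of level $t$ carry just enough noise to mask all higher levels from an algorithm that cannot yet tell these levels apart. The last level contains rows that need a large weight, and the algorithm runs out of rounds before it can locate them.

\paragraph{The matrix.}
Fix $T,k,\delta$ and a real number $N\ge2$. For a large absolute constant $C$, put
\[
L=\big\lceil C(T+1)k\delta^{-2}\ln(eN)\big\rceil,\qquad m=L^9,\qquad D=L^{10},\qquad X=N^{\beta_T}.
\]
Until the end of Lemma~\ref{lem:output} we assume that $X\ge D^5$. We call an event \emph{likely} if it fails with probability $O(1/L)$, with an absolute implied constant.

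Define $N_{T+1}=1$ and $N_s=XN_{s+1}^{1/\theta}$ for $s=T,\dots,0$. Then $\ln N_s=\ln X\cdot\sum_{j=0}^{T-s}\theta^{-j}$, so $N_0=N$. For $0\le s\le T$, let $q_s=N_{s+1}/N_s$ and $\nu_s^2=D^4q_s$. We record that
\begin{equation}\label{eq:params}
q_s\le q_T=1/X,\qquad \nu_s^2\le1/D,\qquad \nu_s^2N_s^{1-\theta}=D^4X^{-\theta}.
\end{equation}
Let $\mg_0,\dots,\mg_T\in\R^{D\times m}$ have independent $\mathcal N(0,1/m)$ entries, and write $\mg$ for the whole collection. Set
\[
\mS_s=\mg_s\mg_s^\top+\nu_s^2\mi\quad(0\le s\le T),\qquad \mS_{T+1}=\mi,\qquad\nu_{T+1}=1 .
\]
The matrix $\ma$ has $D$ columns and $\lceil LN\rceil$ random rows, which are independent given $\mg$. Row $i$ draws a \emph{level} $s_i\in\{0,\dots,T+1\}$ with $\Pr[s_i\ge s]=N_s/N$, and then draws $a_i\sim\mathcal N(0,\mS_{s_i})$. To keep all Gram matrices invertible, we append the $D$ fixed rows $e_j^\top/N$ and give them level $-1$. There are at most $N^2$ rows in all. Let $R_t=\{i:s_i\ge t\}$.

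\paragraph{The answers.}
Number the rounds $t=0,\dots,T-1$, and let $\ell=\lfloor L/((T+1)k)\rfloor$. The \emph{simulated answer} to a query $u$ in round $t$ is
\begin{equation}\label{eq:sim}
\tilde\sigma_i=u_i\|\mPi\mh^{-1/2}a_i\|^2,\qquad\text{where}\quad \mh=\sum_{j:\,s_j\le t}u_ja_ja_j^\top
\end{equation}
and $\mPi\in\R^{\ell\times D}$ is a fresh matrix of independent $\mathcal N(0,1/\ell)$ entries. Lemmas~\ref{lem:cond}--\ref{lem:output} concern the run of an arbitrary algorithm in which every query receives its simulated answer.

These answers depend on a row of higher level only through a few linear functionals, which we collect in matrices $\mb_t$. Let $\mb_0$ have no columns. Obtain $\mb_{t+1}$ from $\mb_t$ by appending exactly $k\ell$ columns, according to a fixed rule, so that its columns are orthonormal and their span contains the rows of the $k$ matrices $\mPi\mh^{-1/2}$ of round $t$. Thus $\mb_t$ has $tk\ell\le L$ columns. Put $\mpr_t=\mb_t\mb_t^\top$.

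Let $\cF_0$ be the $\sigma$-algebra generated by the algorithm's coins and all the matrices $\mPi$. We pass from $\cF_t$ to $\cF_{t+1}$ by revealing, in this order:
\begin{enumerate}
\item the matrix $\mg_t$;
\item for each $i\in R_t$, whether $s_i=t$, and if so the row $a_i$;
\item the matrices $\mb_{t+1}^\top\mg_s$ for $t<s\le T$;
\item the vectors $\mb_{t+1}^\top a_i$ for $i\in R_{t+1}$.
\end{enumerate}
If the queries of round $t$ are $\cF_t$-measurable, then step~2 determines their matrices $\mh$, and hence $\mb_{t+1}$, and step~4 determines their answers. By induction, the queries of round $t$ are $\cF_t$-measurable and the output is $\cF_T$-measurable. Let $\cG_t$ be generated by $\cF_t$ and $\mg$. When $t$ is clear, we write $x_i=\mb_t^\top a_i$ and $\mGa_s=\mb_t^\top\mS_s\mb_t$.

We first check that the adaptive choice of $\mb_t$ does not disturb the relevant distributions.

\begin{lemma}\label{lem:cond}
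Let $0\le t\le T$.
\begin{enumerate}
\item[(i)] Given $\cG_t$, the pairs $(s_i,a_i)$ with $i\in R_t$ are independent. Each has its original law given $\mg$, conditioned on $s_i\ge t$ and on the value $x_i$ of $\mb_t^\top a_i$, with $\mb_t$ regarded as fixed.
\item[(ii)] For $t\le s\le T$, the matrix $\mb_t^\top\mg_s$ has independent $\mathcal N(0,1/m)$ entries.
\item[(iii)] For $t\le s\le T+1$, given $s_i=s$, the variable $x_i^\top\mGa_s^{-1}x_i$ has the law $\chi^2_{tk\ell}$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) The claim holds for $t=0$. Given $\mg$, steps~1 and~3 reveal nothing new. Steps~2 and~4 reveal one function of each pair, and these functions are determined before the step. Conditioning on their values preserves independence and conditions each pair on its own value.

(ii) We show by induction that, given $\cF_t$, the matrices $(\mi-\mpr_t)\mg_s$ for $t\le s\le T$ are distributed as the projections of independent fresh copies of $\mg_0$. By (i), the law of what step~2 reveals, given $\mg$ and the past, depends on $\mg$ only through $\mS_t$ and the matrices $\mb_t^\top\mS_s\mb_t$ with $s\ge t$. Likewise, the law of what step~4 reveals depends on $\mg$ only through $\mb_{t+1}^\top\mS_s\mb_{t+1}$ with $s>t$. In both cases these matrices have already been revealed. By Bayes' rule, neither step changes the conditional law of the unrevealed part of $\mg$. Step~1 concerns only $\mg_t$. Step~3 therefore reads fresh Gaussian matrices along new orthonormal directions, chosen beforehand. It appends independent $\mathcal N(0,1/m)$ rows to each $\mb_t^\top\mg_s$, and the components orthogonal to $\mb_{t+1}$ remain fresh.

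(iii) Condition on $\cF_0$, $\mg$, all levels, and all rows other than $a_i$. Write $a_i=\mS_s^{1/2}g$ with $g$ standard Gaussian, and let $V_r$ be the column space of $\mS_s^{1/2}\mb_r$. Row $i$ enters no matrix $\mh$ in rounds $r<t$. So for these $r$, the space $V_{r+1}\supseteq V_r$ is determined by the coordinates of $g$ in $V_r$ that have already been read. The coordinates of $g$ in successively extended orthonormal bases of $V_1,\dots,V_t$ are thus independent standard Gaussians. The sum of their squares is $x_i^\top\mGa_s^{-1}x_i$.
\end{proof}

Let $\cE_t\in\cG_t$ be the event that
\[
\tr\,\mS_s\le3D\ \text{ and }\ \|\mGa_s-\mi\|\le2/L^2\quad(t\le s\le T+1),\qquad\|x_i\|^2\le6L\quad(i\in R_t).
\]
Next we show that, on this event, a row of higher level is unlikely and resembles a row of level $t$.

\begin{lemma}\label{lem:post}
The event $\cE_0\cap\dots\cap\cE_T$ is likely. On $\cE_t$, every $i\in R_t$ satisfies
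\begin{equation}\label{eq:odds}
\Pr[s_i>t\mid\cG_t]\le4q_t\Pr[s_i=t\mid\cG_t],
\end{equation}
and the matrices $\ms_s=\E[a_ia_i^\top\mid\cG_t,\,s_i=s]$ satisfy
\begin{equation}\label{eq:moments}
\ms_s\preceq(D^2/\nu_t^2)\,\ms_t\qquad(t<s\le T+1).
\end{equation}
\end{lemma}
\begin{proof}
The conditions on $\mS_{T+1}$ and $\mGa_{T+1}$ are trivial, so let $s\le T$. The variable $\|\mg_s\|_F^2$ has mean $D$ and variance $2D/m$, so it exceeds $2D$ with probability at most $2/(mD)$. By Lemma~\ref{lem:cond}(ii),
\[
\E\|\mb_t^\top\mg_s\mg_s^\top\mb_t-\mi\|_F^2\le L(L+1)/m\le2L^{-7},
\]
so this norm exceeds $L^{-2}$ with probability at most $2L^{-3}$. There are at most $L^2$ pairs $(s,t)$, and $\nu_s^2\le1/D$. Hence the conditions on $\mS_s$ and $\mGa_s$ are likely to hold for all pairs. By Lemma~\ref{lem:cond}(iii) and \eqref{eq:chi}, with probability at least $1-N^3e^{-L}$ we have $x_i^\top\mGa_{s_i}^{-1}x_i\le5L$ for all $t$ and all $i\in R_t$. Together these give $\|x_i\|^2\le6L$.

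Now assume $\cE_t$, and let $f_s$ be the density of $\mathcal N(0,\mGa_s)$, so that $f_{T+1}$ is the standard Gaussian density. Then
\[
\left|\ln\frac{f_s(x_i)}{f_{T+1}(x_i)}\right|\le\tfrac12|\ln\det\mGa_s|+\tfrac12\|\mGa_s^{-1}-\mi\|\,\|x_i\|^2\le\frac{14}{L}.
\]
So the numbers $f_s(x_i)$, $s\ge t$, are within a factor $2$ of each other. The prior odds of $s_i>t$ against $s_i=t$ are $q_t/(1-q_t)\le2q_t$. Lemma~\ref{lem:cond}(i) and Bayes' rule give \eqref{eq:odds}.

Given $\cG_t$ and $s_i=s$, the row $a_i$ is Gaussian with mean $\mS_s\mb_t\mGa_s^{-1}x_i$ and covariance at most $\mS_s$. Therefore
\[
\tr\,\ms_s\le\|\mS_s\|\,x_i^\top\mGa_s^{-1}x_i+\tr\,\mS_s\le3D(7L+1)\le D^2/8\qquad(s\ge t).
\]
Let $\mu$ be the conditional mean for $s=t$, so that $\|\mu\|^2\le D^2/8$. A row of level $t$ has the form $\mg_tz+\nu_tg$ with $z,g$ independent standard Gaussian vectors. Its component $\nu_t(\mi-\mpr_t)g$ is independent of the rest of the row and of $x_i$. Hence
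\[
\ms_t\succeq\mu\mu^\top+\nu_t^2(\mi-\mpr_t).
\]
Whatever the level of row $i$, we have $\mb_t^\top(a_i-\mu)=0$, and so $a_ia_i^\top\preceq2\mu\mu^\top+2\|a_i-\mu\|^2(\mi-\mpr_t)$. Taking expectations given $s_i=s$ yields $\ms_s\preceq2\mu\mu^\top+D^2(\mi-\mpr_t)$. This proves \eqref{eq:moments}.
\end{proof}

The key lemma says that the higher levels, which \eqref{eq:sim} leaves out of $\mh$, are negligible for any query the algorithm can make, however uneven its entries are.

\begin{lemma}\label{lem:valid}
It is likely that all simulated answers are valid.
\end{lemma}
\begin{proof}
Fix a query $u$ of round $t$, condition on $\cG_t$, and assume $\cE_t$. For $i\in R_t$, put
\[
\mh_{-i}=\sum_{j\ne i:\,s_j\le t}u_ja_ja_j^\top,\qquad Z_i=u_i\,a_i^\top\mh_{-i}^{-1}a_i .
\]
By Lemma~\ref{lem:cond}(i), $\mh_{-i}$ is independent of $(s_i,a_i)$. Condition on it as well, and let $z_s=\E[Z_i\mid s_i=s]=u_i\tr(\mh_{-i}^{-1}\ms_s)$. Write $K=D^2/\nu_t^2\ge1$. For $s>t$, \eqref{eq:moments} and Lemma~\ref{lem:gauss} give
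\[
\E[\varphi(Z_i)\mid s_i=s]\le\varphi(Kz_t)\le K\varphi(z_t)\le3K\,\E[\varphi(Z_i)\mid s_i=t].
\]
We combine this with \eqref{eq:odds}, average over $\mh_{-i}$, and sum over $i$:
\[
\E\Big[\sum_{i:\,s_i>t}\varphi(Z_i)\Bigm|\cG_t\Big]\le12Kq_t\;\E\Big[\sum_{i:\,s_i=t}\varphi(Z_i)\Bigm|\cG_t\Big].
\]
If $s_i=t$, then $\varphi(Z_i)=u_ia_i^\top\mh^{-1}a_i$ by the Sherman--Morrison formula. These numbers add up to at most $D$. So the right-hand side is at most $12Kq_tD=12/D$.

By Markov's inequality, $\sum_{s_i>t}\varphi(Z_i)\le\delta/8$ except with probability $96/(\delta D)$. Since $Tk/\delta\le L$, it is likely that this holds for all queries. When it holds, each $i$ with $s_i>t$ has $Z_i\le2\varphi(Z_i)$, and also $\mh_{-i}=\mh$. Therefore
\[
\tr\big(\mh^{-1}(\ma^\top\muu\ma-\mh)\big)=\sum_{i:\,s_i>t}Z_i\le\delta/4,
\qquad\text{and so}\qquad
\mh\preceq\ma^\top\muu\ma\preceq(1+\delta/4)\mh .
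\]
Thus $u_i\|\mh^{-1/2}a_i\|^2$ lies between $\sigma_i(\muu^{1/2}\ma)$ and $(1+\delta/4)\sigma_i(\muu^{1/2}\ma)$ for every row $i$.

Finally, we drop the conditioning and use that each $\mPi$ is independent of $\ma$ and of its own query. The ratio $\|\mPi\mh^{-1/2}a_i\|^2/\|\mh^{-1/2}a_i\|^2$ has the law $\chi^2_\ell/\ell$. By \eqref{eq:chi}, it lies in $[1-\delta/2,1+\delta/2]$ except with probability $2e^{-\ell\delta^2/32}\le2N^{-C/64}$. There are at most $N^3$ pairs of a row and a query, so it is likely that all ratios lie in this interval. The lemma follows because $(1+\delta/4)(1+\delta/2)\le1+\delta$.
\end{proof}

It remains to find a row that the output neglects.

\begin{lemma}\label{lem:output}
It is likely that the output $w$ satisfies $\rho(w)\|w\|_1\ge X/D^5$.
\end{lemma}
\begin{proof}
We may scale $w$ so that $\|w\|_1=1$. At most $X/L$ rows have $w_i>L/X$, and the set of these rows is $\cG_T$-measurable. On $\cE_T$, each of them has level $T+1$ with conditional probability at most $4q_T=4/X$, by \eqref{eq:odds}. So it is likely that
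\begin{equation}\label{eq:light}
w_i\le L/X\qquad\text{for all $i$ with }s_i=T+1 .
\end{equation}
Since $(T+1)m<D$, we can choose a unit vector $y$, depending only on $\mg$, that is orthogonal to all columns of $\mg_0,\dots,\mg_T$. Given $\mg$ and the levels, $a_i^\top y\sim\mathcal N(0,\nu_{s_i}^2)$ for each random row. The following three events are likely.
\begin{itemize}
\item Each level $s\ge0$ has at most $L^3N_s$ rows. This follows from Markov's inequality, since the expected number is at most $2LN_s$.
\item Every random row has $(a_i^\top y)^2\le L\nu_{s_i}^2$. This fails with probability at most $2N^2e^{-L/2}$.
\item Some row $i^*$ of level $T+1$ has $(a_{i^*}^\top y)^2\ge1$. Each random row has this property independently with probability at least $0.3/N$.
\end{itemize}
Assume these events and \eqref{eq:light}. By H\"older's inequality, the sum of $w_i^\theta$ over level $s$ is at most $(L^3N_s)^{1-\theta}$. We treat separately the fixed rows, the levels $0,\dots,T$, and level $T+1$, and use \eqref{eq:params}:
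\[
y^\top\ma^\top\mw^\theta\ma y\le N^{-2}+\sum_{s=0}^TL\nu_s^2(L^3N_s)^{1-\theta}+L^4(L/X)^\theta\le3L^5D^4X^{-\theta}.
\]
By Cauchy--Schwarz, $\tau_{i^*}(w)\ge(a_{i^*}^\top y)^2/(y^\top\ma^\top\mw^\theta\ma y)$. Hence
\[
\rho(w)\ge w_{i^*}^{\theta-1}\tau_{i^*}(w)\ge\Big(\frac XL\Big)^{1-\theta}\frac{X^\theta}{3L^5D^4}\ge\frac X{D^5}.\qedhere
\]
\end{proof}

We can now assemble the lower bound.

\begin{proof}[Proof of Theorem~\ref{thm:tradeoff}(b)]
Take $N=n/d$, and choose $c$ so large that $M\ge4D^6$. If $X<D^5$, the claim follows from $\kappa(w)\ge1$. So assume $X\ge D^5$.

Consider the oracle that returns the simulated answer when it is valid, and the exact leverage scores otherwise. This oracle is always valid. By Lemmas~\ref{lem:valid} and~\ref{lem:output}, if $C$ is large enough, then against this oracle any algorithm has $\rho(w)\|w\|_1\ge X/D^5$ with probability at least $0.9$.

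Let $b=\lfloor(d-1)/D\rfloor\ge d/(2D)$. Form a block diagonal matrix from $b$ independent copies of our random matrix and one further block. The copies use $bD<d$ columns and at most $n/2+bD$ rows. At least $d-bD$ rows remain, so we can take for the last block a fixed matrix of the remaining size with full column rank and no zero rows. Leverage scores are computed block by block. We answer with independent copies of the above oracle on the $b$ random blocks, and exactly on the last block.

From the point of view of block $j$, all other blocks and their oracles are part of the algorithm's coins. So the restriction $w_{[j]}$ of the output to block $j$ satisfies $\rho(w)\|w_{[j]}\|_1\ge X/D^5$ with probability at least $0.9$. By Markov's inequality, with probability at least $0.8$ this holds for at least $b/2$ blocks. In that case
\[
\kappa(w)\ge\frac b{2d}\cdot\frac X{D^5}\ge\frac X{4D^6}\ge\frac{(n/d)^{\beta_T}}M .
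\]
By averaging, we can fix the matrix and all the sketches so that this still holds with probability at least $0.8$ over the algorithm's coins.
\end{proof}

\section{Obtaining optimal one-sided approximations}\label{sec:alg}

We now show that Lee's iterates attain the exponent $\beta_T$, and then prove Theorem~\ref{thm:eps} and Corollary~\ref{cor:sharp}. The coefficients $\lambda_t$ in Algorithm~\ref{alg:main} add up to one by the definition of $\beta_T$. For $p=\infty$ they are uniform, as in \cite{Lee16,CCLY19}.

\begin{algorithm}[ht]
\caption{One-sided Lewis weights from $T$ queries}\label{alg:main}
\Input{$\ma\in\R^{n\times d}$, $p\in(2,\infty]$, budget $T\ge0$, precision $0<\delta\le1/2$}
\Output{A vector $v\in\R^n_{>0}$}
\BlankLine
Set $w^{(0)}_i=d/n$ for all $i\in[n]$\;
\For{$t=0,\dots,T-1$}{
Let $w^{(t+1)}$ be $\delta$-approximate leverage scores of $(\mw^{(t)})^{\frac12-\frac1p}\ma$\;
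}
Set $\lambda_t=\beta_T\,\theta^{-(t+1)}$ for $0\le t<T$, and $\lambda_T=\beta_T$\;
\Return{$v=\max\big\{w^{(T)},\ \sum_{t=0}^T\lambda_tw^{(t)}\big\}$}
\end{algorithm}

\begin{lemma}\label{lem:rho}
The output of Algorithm~\ref{alg:main} satisfies $\rho(v)\le(n/d)^{\beta_T}/(1-\delta)$ and $\|v\|_1\le2(1+\delta)d$.
\end{lemma}
\begin{proof}
Every iterate has total weight at most $(1+\delta)d$, which gives the second bound. For the first, fix a row $i$, and write $y_t=\ln w_i^{(t)}$ and $\delta'=-\ln(1-\delta)$. The $i$-th leverage score of $(\mw^{(t)})^{\theta/2}\ma$ equals $e^{\theta y_t}\tau_i(w^{(t)})$. It is at most $e^{y_{t+1}+\delta'}$ for $t<T$, and at most $1$ for $t=T$. Lemma~\ref{lem:convex} then gives a telescoping sum:
\begin{align*}
\ln\tau_i(v)&\le\delta'+\beta_T\sum_{t=0}^{T-1}\big(\theta^{-(t+1)}y_{t+1}-\theta^{-t}y_t\big)-\beta_T\theta y_T\\
&=\delta'-\beta_Ty_0+\beta_T(\theta^{-T}-\theta)\,y_T\\
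&=\delta'+\beta_T\ln(n/d)+(1-\theta)\,y_T .
\end{align*}
The last step uses $\theta^{-T}-\theta=(1-\theta)\sum_{j=0}^T\theta^{-j}$. Since $v_i\ge e^{y_T}$, we conclude that $v_i^{\theta-1}\tau_i(v)\le e^{\delta'}(n/d)^{\beta_T}$.
\end{proof}

Taking $\delta=1/2$ proves Theorem~\ref{thm:tradeoff}(a).

To remove the factor $2$ from the total weight, we show that the two vectors in the maximum are close in $\ell_1$. Let $p$ be finite. For positive probability vectors write $\KL(\mu\|\pi)=\sum_i\mu_i\ln(\mu_i/\pi_i)$, and from now on let $\mu=w_p(\ma)/d$. We use the following result \cite[Lemma~2.1]{Pad26}: for every $w\in\R^n_{>0}$,
\begin{equation}\label{eq:KL}
\KL\big(\mu\,\big\|\,\sigmapw/d\big)\le\theta\cdot\KL\big(\mu\,\big\|\,w/\|w\|_1\big).
\end{equation}
It is stated there for $\|w\|_1=d$, and both sides are invariant under scaling $w$. The next lemma accounts for the errors of the queries.

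\begin{lemma}\label{lem:noisy}
The normalized iterates $\mu^{(t)}=w^{(t)}/\|w^{(t)}\|_1$ of Algorithm~\ref{alg:main} satisfy
\[
\|\mu^{(t)}-\mu\|_1\le\theta^{t/2}\sqrt{2\ln(n/d)}+2p\delta .
\]
\end{lemma}
\begin{proof}
Let $r_t=\sqrt{2\,\KL(\mu\|\mu^{(t)})}$. By Pinsker's inequality it suffices to bound $r_t$. Lewis weights are at most $1$, so $\mu_i\le1/d$ and $r_0^2\le2\ln(n/d)$.

Let $\pi=\sigma((\mw^{(t)})^{\theta/2}\ma)/d$. Then $\KL(\mu\|\pi)\le\theta r_t^2/2$ by \eqref{eq:KL}, and hence $\|\pi-\mu\|_1\le\sqrt\theta\,r_t$. Write $w_i^{(t+1)}=d\,\pi_ie^{\xi_i}$, where $|\xi_i|\le2\delta$. By Hoeffding's lemma, $\ln\sum_i\pi_ie^{\xi_i}\le\sum_i\pi_i\xi_i+2\delta^2$. Therefore
\[
\frac{r_{t+1}^2}2=\KL(\mu\|\pi)-\sum_i\mu_i\xi_i+\ln\sum_i\pi_ie^{\xi_i}\le\frac{\theta r_t^2}2+2\delta\sqrt\theta\,r_t+2\delta^2 .
\]
That is, $r_{t+1}\le\sqrt\theta\,r_t+2\delta$. The claim follows by iterating, since $1-\sqrt\theta\ge1/p$.
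\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:eps}]
Run Algorithm~\ref{alg:main} with the stated $T$ and with $\delta=\eps/(8p)\le\eps/16$. Write $\Lambda=\ln(n/d)$, so that $\theta^{T-1}\Lambda\le\eps^2/72$. Since $\beta_T\le\theta^T$, Lemma~\ref{lem:rho} gives $\rho(v)\le e^{\eps^2/72}/(1-\eps/16)\le1+\eps$.

For the total weight, let $(\cdot)_+$ denote the positive part. From $w^{(t)}\le(1+\delta)d\,\mu^{(t)}$ we get
\[
v\le(1+\delta)\,d\Big(\mu+(\mu^{(T)}-\mu)_++\sum_{t=0}^T\lambda_t(\mu^{(t)}-\mu)_+\Big),
\]
and $\|(\mu^{(t)}-\mu)_+\|_1=\frac12\|\mu^{(t)}-\mu\|_1$. With $x=\sqrt\theta$ we have
\[
\sum_{t=0}^T\lambda_tx^t\le\frac{\sum_{j=0}^Tx^{-j-1}}{\sum_{j=0}^Tx^{-2j}}=x^{T-1}\,\frac{1+x}{1+x^{T+1}}\le2x^{T-1}.
\]
Lemma~\ref{lem:noisy} now yields
\[
\|v\|_1\le(1+\delta)\,d\Big(1+\tfrac32x^{T-1}\sqrt{2\Lambda}+2p\delta\Big)\le\Big(1+\frac\eps{16}\Big)\Big(1+\frac\eps2\Big)d\le(1+\eps)d.\qedhere
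\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:sharp}]
The upper bound is Theorem~\ref{thm:eps}. For the lower bounds, let $\Lambda=\ln(n/d)$, and suppose that $T\le\Lambda$ queries suffice. Apply Theorem~\ref{thm:tradeoff}(b) with $k=1$, noting that $M\le\Lambda^{3c}\le d$ for large $\Lambda$. A one-sided $\eps$-approximation has $\kappa(w)\le4$, and $\frac12+\frac23>1$. So $(n/d)^{\beta_T}\le4M$, which means that
\[
\sum_{j=0}^T\theta^{-j}=\Omega(\Lambda/\ln\Lambda).
\]
For $p=\infty$ the left-hand side is $T+1$. For finite $p$ it is at most $\frac p2\,\theta^{-T}$, and hence $T\ln\frac p{p-2}\ge\ln\Lambda-\ln\ln\Lambda-O(\ln p)$.
\end{proof}

\end{document}
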